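# The probability of convergence of GSURE for Galerkin discretizations of fractional integration: exact values for splines and a barrier at order one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sixou has argued that filter regularization with a parameter chosen by GSURE converges for mildly ill-posed problems once discretization errors are negligible. We determine how far this holds for integration of order $\beta>1/2$. The search for the parameter extends down to zero, and the dimension $n$ and the noise level $\sigma\to0$ satisfy $\sigma n^{\beta+1}\to\infty$. For Tikhonov regularization, Sixou's form of GSURE, and Galerkin discretization with uniform interior B-splines of any degree, the error tends to zero with limiting probability
$$(0.3173\ldots)^{\lceil(\beta-1)/2\rceil}$$
and to infinity otherwise, whatever the solution. The exponent is a winding number. We also obtain exact laws for the risk estimate $R$ and, under further restrictions, for the usual GSURE. If $\beta>1$ is not an odd integer, all three rules diverge with positive probability for every scheme built on a stable basis of translates of one compactly supported function with nonzero integral, with any local boundary treatment, provided that the Galerkin matrix is invertible. For splines, a lower limit on the search interval restores convergence of the first two rules, and its order is sharp for $R$ at odd integer $\beta$.

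*Keywords:* inverse problems, GSURE, Galerkin method, Toeplitz matrices

## 1. Introduction

We study the equation $Af=g$ in the real space $L^2(0,1)$, where
$$(Af)(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds,\qquad \beta>\tfrac12 .\tag{1}$$
The singular values of $A$ are of exact order $k^{-\beta}$ [1], so the problem is mildly ill-posed. Let $P_n$ be the orthogonal projector onto a finite dimensional space $\mathcal X_n$, and let $B_n=P_nA|_{\mathcal X_n}$. The discrete data are
$$y=B_nP_nf+\sigma\xi,\tag{2}$$
with $\xi$ standard Gaussian in $\mathcal X_n$ and $\sigma$ known.

A popular way to choose a regularization parameter for (2) is to minimize a Stein-type estimate of the reconstruction error, such as GSURE [2, 3]. Cavalier, Golubev, Picard and Tsybakov [4] and Cavalier and Golubev [5] proved asymptotically exact oracle inequalities for unbiased risk estimation when the singular values follow a power law. The method is known to fail for severely ill-posed problems, see [5]. Lucka et al. [6] obtained bounds that deteriorate with the condition number. For a smooth convolution kernel they also observed numerically a second mode of very small parameters. Li and Werner [7] proved order optimality for a different rule, based on the predictive risk.

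Sixou [8] considers two criteria, $R$ and a version of GSURE, in which the inverse of $B_n$ is itself regularized. He concludes that both give convergent methods for mildly ill-posed problems. One step of his argument, Eq. (9) of [8], transfers the power law from $A$ to $B_n$ on the ground that $\|A(I-P_n)\|$ and $\|(I-P_n)A\|$ are small.

Our aim is to locate the point where this conclusion stops being true, and to find what replaces it. Put
$$\kappa=\lceil(\beta-1)/2\rceil,\tag{3}$$
the number of odd positive integers smaller than $\beta$. For interior B-splines on fine uniform meshes and an unrestricted search, we compute the limiting probability of convergence for every $f$ (Theorem 5.2). With Tikhonov regularization and Sixou's GSURE it is $\mathbb P(\chi_1^2>1)^\kappa$. In this setting the rule therefore converges if and only if $\beta\le1$, while $R$ converges if and only if $\beta<1$.

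For $\beta>1$ not an odd integer, the failure extends to all the local schemes of Section 2.1 with invertible $B_n$ (Theorem 5.1). To our knowledge, no earlier work proves divergence of these rules for a standard discretization of a mildly ill-posed problem.

Some ingredients are classical. The Galerkin method is coercive for $\beta<1$, see [9], and root conditions are a standard test for the stability of discretized Volterra equations [10]. Roch and Silbermann [11] showed that the winding number of a continuous nonvanishing symbol counts the small singular values of Toeplitz matrices. Our symbols are unbounded and may vanish, and we need the order of every singular value, so we give direct proofs. The reality of the zeros in Lemma 2.1(b) goes back to Peyerimhoff [12]. The use of the monotonicity of the filter in Lemma 4.2 comes from the theory of ordered smoothers [13].

Section 2 determines the singular values of $B_n$. Section 3 introduces the filters and the criteria, and Section 4 estimates the criteria. Section 5 contains the three theorems, which are discussed in Section 6.

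## 2. Preliminaries

Constants $c,C>0$, and those implied by $\asymp$, are independent of $n$, of the indices and of the regularization parameter. Statements are meant for large $n$. We call $\beta$ *odd* if $\beta\in\{1,3,5,\dots\}$.

### 2.1. Galerkin approximations

Fix integers $m,L\ge0$ and a real $\psi\in L^2(\mathbb R)$, supported in $[0,m+1]$, with $\int\psi\ne0$. Put $N=n+m$, $h=1/N$ and
$$\psi_i(t)=h^{-1/2}\psi(t/h-i),\qquad 0\le i<n .$$
In a **local scheme**, $\mathcal X_n$ is spanned by the $\psi_i$ and at most $L$ further functions, each supported in $[0,Lh]$ or in $[1-Lh,1]$. The Gram matrices of these bases and their inverses are required to be uniformly bounded. Examples are full spline spaces with simple uniform knots and spaces generated by Daubechies scaling functions.

In the **spline scheme** of degree $m$, $\psi$ is the cardinal B-spline and there are no further functions. Then $P_n\to I$ strongly, so both discretization errors tend to zero. The case $m=0$ is the discretization used in [6, 8].

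If $\|A(I-P_n)\|=o(\sigma)$, the law of $P_nAf+\sigma\xi$ differs from that of (2) by $o(1)$ in total variation. Our theorems then hold for these data too.

### 2.2. The symbol and its zeros

Extend (1) to the half-line and put $b_k=\int(A\psi)(t)\,\psi(t-k+m)\,dt$. These numbers vanish for $k<0$ and grow at most polynomially, and
$$\langle A\psi_j,\psi_i\rangle=h^\beta b_{i-j+m}.$$
Let $b(z)=\sum_k b_kz^k$ and $\tilde\psi(w)=\int e^{-wt}\psi(t)\,dt$. Apply Parseval's identity to the periodizations of $e^{-wt}A\psi$ and $e^{wt}\psi$. For $z=e^{-w}$ and $\operatorname{Re}w>0$, this gives
$$z^{-m}b(z)=\sum_{l\in\mathbb Z}(w+2\pi il)^{-\beta}\,\tilde\psi(w+2\pi il)\,\tilde\psi(-w-2\pi il).\tag{4}$$
By Parseval's identity again, $\sum_l|\tilde\psi(w+2\pi il)|^2$ is locally bounded on $\mathbb C$. By the condition on the Gram matrices, it is positive on the imaginary axis. Hence $b$ continues analytically across the unit circle except at $1$. The function $b^\circ(z)=(1-z)^\beta b(z)$ is continuous on the closed disc, with $b^\circ(1)=(\int\psi)^2$.

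**Lemma 2.1.** *(a) For a local scheme and $\beta$ not odd, $b^\circ$ has no zero on the unit circle and exactly $m+\kappa$ zeros in the open disc.*

*(b) For the spline scheme and any $\beta$, it has exactly $m+\kappa$ zeros in the open disc, all negative and simple. If $\beta$ is odd, its only zero on the circle is a simple zero at $-1$.*

*Proof.* Write $\beta=2\kappa+\beta_0$ with $-1<\beta_0\le1$. For $z=e^{-i\theta}$, $0<\theta<2\pi$, formula (4) becomes
$$(-1)^\kappa z^{-m}b(z)=e^{-i\pi\beta_0/2}\,\Theta(\theta)+e^{i\pi\beta_0/2}\,\Theta(2\pi-\theta),\qquad \Theta(\theta)=\sum_{l\ge0}\frac{|\tilde\psi(i\theta+2\pi il)|^2}{(\theta+2\pi l)^\beta}.$$
If $\beta_0<1$, the right side has positive real part. Since $\Theta$ blows up at $0$ and is bounded near $2\pi$, its argument goes from $-\pi\beta_0/2$ to $\pi\beta_0/2$. The argument of $(1-z)^\beta$ changes by $-\pi\beta$. So the argument of $b^\circ$ changes by
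$$\pi\beta_0-\pi\beta-2\pi m=-2\pi(m+\kappa)$$
along the clockwise circle. This proves (a).

For splines, $\tilde\psi(w)=((1-e^{-w})/w)^{m+1}$. Thus $\Theta(\theta)$ is $(2\sin\frac\theta2)^{2m+2}$ times a function with negative derivative. If $\beta_0=1$, the right side above is $i(\Theta(2\pi-\theta)-\Theta(\theta))$, whose only zero is a simple one at $\theta=\pi$. The argument of $b^\circ/(1+z)$ then changes by $\pi-\pi\beta-2\pi m$, which gives the same count.

It remains to find $m+\kappa$ distinct negative zeros. For $\tau>0$ consider the real function
$$F_\tau(x)=\sum_l(x+(2l+1)\pi i)^{-\tau-1},\qquad x\ge0.$$
By (4), the positive zeros $x$ of $F_{\beta+2m+1}$ give zeros $-e^{-x}$ of $b$. We have $F_\tau(\infty)=0$ and $F_\tau'=-(\tau+1)F_{\tau+1}$, and $F_\tau(0)$ is a negative multiple of $\sin(\pi\tau/2)$.

By Rolle's theorem, $F_{\tau+1}$ has at least as many positive zeros as $F_\tau$. It has one more if $F_\tau(0)=0$ or $F_\tau(0)F'_\tau(0)>0$, that is, if $[\tau,\tau+1)$ contains an even integer. By induction, $F_\tau$ has at least as many positive zeros as there are even integers in $(0,\tau)$. For $\tau=\beta+2m+1$ this number is $m+\kappa$. ∎

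### 2.3. Singular values of the discrete problem

Let $s_1\ge s_2\ge\cdots$ be the singular values of $B_n$, and $\rho_k=s_k^2$. Since $B_n$ is a compression of $A$, we have $s_k\le Ck^{-\beta}$. We identify vectors with polynomials. We write $T_N(a)$ for the lower triangular $N\times N$ Toeplitz matrix of a power series $a$.

**Proposition 2.2.** *Take a local scheme and $\beta>1$ not odd. At most $d=L+m+\kappa$ singular values of $B_n$ are below $cn^{-\beta}$, and the smallest is $O(r^n)$ for some $r<1$.*

*Proof.* By Lemma 2.1, $b=pb_+$, where $p$ is a real monic polynomial of degree $m+\kappa$ with all zeros in the open disc, and $1/b_+$ is bounded and analytic there.

Let $x$ be supported on $m\le i<n-\kappa$, and $u=\sum x_i\psi_i$. Since $\deg(px)<N$,
$$\|T_N(b)x\|=\|T_N(b_+)(px)\|\ge c\|x\|.$$
The first $m$ entries of $T_N(b)x$ vanish, and the others are $h^{-\beta}\langle Au,\psi_i\rangle$. So $\|B_nu\|\ge ch^\beta\|u\|$ on a subspace of codimension at most $d$.

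Next consider the sequences $(v_i)_{i\ge0}$ with $\sum_ip_{i-j}v_i=0$ for all $j\ge L$. They form a fixed space of dimension $L+m+\kappa$ and decay exponentially. Because $b=pb_+$, they satisfy $\sum_ib_{i-j}v_i=0$ for $j\ge L$.

Put $v=\sum_{i<n}v_i\psi_i+v'$, with $v'$ in the span of the left boundary functions. Impose $\langle Au,v\rangle=0$ for each left boundary function $u$ and for $u=\psi_j$, $j<L+m$. There are $\kappa\ge1$ more unknowns than equations, so there is a solution with $\|v\|=1$. Its coefficients are uniformly bounded.

For $j\ge L+m$, the function $A\psi_j$ vanishes on the support of $v'$. Hence
$$\langle A\psi_j,v\rangle=-h^\beta\sum_{i\ge n}b_{i-j+m}v_i,$$
which is exponentially small. For a right boundary function $u$, the function $Au$ is supported in $[1-Lh,1]$, where $v$ is exponentially small. Thus $\|B_n^*v\|=O(r^n)$. ∎

**Proposition 2.3.** *Take the spline scheme and put $\nu=n-\kappa$. Then $B_n$ is invertible, and:*

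*(a) there are $1>r_1>\dots>r_\kappa>0$ with $s_{\nu+j}\asymp n^{-\beta}r_j^n$;*

*(b) if $\beta$ is not odd, $s_k\asymp k^{-\beta}$ for $k\le\nu$;*

*(c) if $\beta$ is odd, $s_k\asymp k^{-\beta}(\nu+1-k)/n$ for $k\le\nu$, and $s_{\nu+1-j}/s_\nu\to2j-1$ for each $j\geq1$.*

*Proof.* In an orthonormal basis, $B_n=h^\beta M^{-1/2}TM^{-1/2}$, where $M$ is the Gram matrix and $T=(b_{i-j+m})_{0\le i,j<n}$.

*Step 1: partial fractions.* Order the zeros of $b$ in the open disc so that $|z_1|<\dots<|z_{m+\kappa}|$. Then
$$\frac1{b(z)}=\sum_{j=1}^{m+\kappa}\frac{\gamma_j}{1-z/z_j}+\frac{\gamma_0}{1+z}+g_0(z),$$
where $g_0$ is analytic in the disc and continuous on its closure. Here $\gamma_j\neq0$ for $j\ge1$, and $\gamma_0\ne0$ exactly when $\beta$ is odd. Writing $z_j^{l-i}1_{i\ge l}=z_j^{l-i}-z_j^{l-i}1_{i<l}$, we get
$$T_N(1/b)=X\Delta^{-1}Y^t+H,\qquad X_{ij}=z_j^{N-1-i},\quad Y_{ij}=z_j^i,\quad \Delta=\operatorname{diag}(z_j^{N-1}/\gamma_j).$$
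The matrix $H$ is $\gamma_0T_N(1/(1+z))$ plus the two-sided Toeplitz matrix of the bounded function $1/b-\gamma_0/(1+z)$ on the circle.

Put $\ell=\sqrt n$ if $\beta$ is odd and $\ell=1$ otherwise. The entries of $H$ are bounded, its rows and columns have norm $O(\ell)$, and $\|H\|=O(\ell^2)$.

*Step 2: the inverse of $T$.* Let $I=\{0,\dots,n-1\}$ and $J=\{m,\dots,N-1\}$, with complements $I'$ and $J'$. Split $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $\Delta=\Delta_1\oplus\Delta_2$ after the first $m$ columns. A prime on $X_i$ or $Y_i$ denotes its rows in $I'$ or $J'$ respectively. Thus $X_1'$ and $Y_1'$ are fixed invertible Vandermonde matrices. Put $\varepsilon=|z_m|^n$. If $m=0$, these blocks are absent and $\varepsilon=0$.

The equation $Tx=u$ means that $(x,0)=T_N(1/b)(w,u)$ for some $w\in\mathbb R^m$. With $(a_1,a_2)=\Delta^{-1}Y^t(w,u)$, it reads
$$\begin{aligned}x&=H_{IJ}u+H_{IJ'}w+X_1^Ia_1+X_2^Ia_2,\\ 0&=H_{I'J}u+H_{I'J'}w+X_1'a_1+X_2'a_2,\\ \Delta_ia_i&=(Y_i')^tw+(Y_i^J)^tu,\qquad i=1,2.\end{aligned}$$
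The second equation and the third with $i=1$ form a system for $(w,a_1)$ with uniformly bounded inverse. With $O(\cdot)$ denoting matrices, its solution is
$$w=-(Y_1')^{-t}(Y_1^J)^tu+O(\varepsilon\ell)u+O(\varepsilon)a_2,\qquad a_1=-(X_1')^{-1}X_2'a_2+O(\ell)u+O(\varepsilon)a_2 .$$
Substitute in the other two equations. Since $\varepsilon\|\Delta_2^{-1}\|\to0$, we find that $T$ is invertible and
$$T^{-1}=F+H_{IJ}+E,\qquad F=\tilde X(\Delta_2+O(\varepsilon))^{-1}\tilde Y^t,\tag{5}$$
where $\operatorname{rank}E\le2m$, $\|E\|=O(\ell)$, and
$$\tilde X=X_2^I-X_1^I(X_1')^{-1}X_2'+O(\varepsilon\ell),\qquad \tilde Y=Y_2^J-Y_1^J(Y_1')^{-1}Y_2'+O(\varepsilon\ell).$$
The matrix $X_2-X_1(X_1')^{-1}X_2'$ vanishes on $I'$, and $X^tX$ tends to the positive definite matrix $(1/(1-z_iz_j))$. So the $\kappa$ columns of $\tilde X$ are uniformly independent. They are also bounded in $\ell^1$. The same holds for $\tilde Y$. The nonzero singular values of $F$ are therefore $\asymp|z_{m+j}|^{-n}$, $1\le j\le\kappa$, and (a) follows.

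*Step 3: orders of magnitude.* Let $t_1\le\dots\le t_n$ be the singular values of $T^{-1}$. Then $t_k\asymp h^\beta/s_k$, so $t_k\ge c(k/n)^\beta$.

For the reverse bound, put
$$a=\lceil\beta\rceil,\qquad l=\Big\lfloor\frac{n}{(a+1)(k+\kappa+2m)}\Big\rfloor,\qquad e(z)=(1+z+\dots+z^{l-1})^{a+1},$$
with $k\le c_0n$ and $c_0$ small. We have $\|(1-z)^ae\|\le2^a\sqrt l$ and $\|e\|\ge l^{a+1}/\sqrt{(a+1)l}$.

Let $x$ be a combination of the $k+\kappa+2m$ polynomials $z^{m+i(a+1)l}e$, $0\le i<k+\kappa+2m$, and put $u=(1+z)x$. Disjointness of the supports gives $\|u\|\ge\|x\|$ and $\|(1-z)^ax\|\le Cl^{-a}\|x\|$. The vector $u$ is supported in $J$, and the entries of $Hu$ are Fourier coefficients of $u/b$. Since $|(1+z)/b|\le C|1-z|^\beta$ on the circle, Hölder's inequality yields $\|Hu\|\le Cl^{-\beta}\|u\|$. Restricting to the kernel of $F+E$ gives $t_k\le C(k/n)^\beta$ for $k\le c_0n$.

If $\beta$ is not odd, (5) gives $t_\nu\le C$, and (b) follows.

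If $\beta$ is odd, $H_{IJ}=(-1)^m\gamma_0\Sigma+O(1)$ with $\Sigma=T_n(1/(1+z))$. Up to signs, $\Sigma$ is the summation matrix. Its singular values are
$$\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1},\qquad 1\le j\le n.\tag{6}$$
Weyl's inequalities and (5) give $cn/j-C\le t_{\nu+1-j}\le Cn/j$. Together with $t_k\ge c$ for $k\ge c_0n$, this proves the first claim of (c).

*Step 4: the limit in (c).* Let $\mu>0$ be the value at $-1$ of the symbol of the banded Toeplitz matrix $M$. Each column of $(M-\mu)\Sigma$ has $O(1)$ nonzero entries, all bounded. Hence $\|(M-\mu)\Sigma\|=O(\sqrt n)$, and so $\|(M^{1/2}-\sqrt\mu)\Sigma\|=O(\sqrt n)$. The same holds for multiplication on the right. Therefore
$$M^{1/2}T^{-1}M^{1/2}=\hat F\pm\mu\gamma_0\Sigma+O(\sqrt n),\qquad \hat F=M^{1/2}FM^{1/2}.$$
Let $Q$ and $Q'$ project orthogonally onto the ranges of $\hat F$ and $\hat F^t$. The $\ell^1$ bounds on $\tilde X$ and $\tilde Y$ give $\|Q\Sigma\|+\|\Sigma Q'\|=O(\sqrt n)$. So we may replace $\Sigma$ by $(1-Q)\Sigma(1-Q')$, which makes the sum of the two main terms orthogonal. The singular value of index $\kappa+j$ is thus $\mu|\gamma_0|$ times (6), up to $O(\sqrt n)$. ∎

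For splines, the power law in Eq. (9) of [8] therefore holds for all indices if and only if $\beta<1$.

## 3. Regularized estimators and Stein-type criteria

Let $B_{\rm inv}=\phi_\alpha(B_n^*B_n)B_n^*$ and $f_\alpha=B_{\rm inv}y$, with $\rho\,\phi_\alpha(\rho)=q(\rho/\alpha)$. We allow two kinds of filter.

- A *continuous filter* has $q$ continuous and nondecreasing on $(0,\infty]$, with $q(\infty)=1$, $q(x)\le Cx$, and $0<q<1$ on $(0,\infty)$. Examples are Tikhonov regularization, $q(x)=x/(1+x)$, its iterates, and Showalter's method.
- The *spectral cut-off* has $q=1_{[1,\infty]}$.

Up to a positive factor and terms independent of $\alpha$, the criteria in Eqs. (48), (35) and (105) of [8] are
$$\begin{aligned}R(\alpha)&=-\|f_\alpha\|^2+2\sigma^2\operatorname{tr}(B_{\rm inv}^*B_{\rm inv}),\\ G(\alpha)&=\|B_{\rm inv}(y-B_nf_\alpha)\|^2-\sigma^2\operatorname{tr}(B_{\rm inv}^*B_{\rm inv})+2\sigma^2\operatorname{tr}(B_{\rm inv}^*B_{\rm inv}B_nB_{\rm inv}),\\ U(\alpha)&=\|f_\alpha\|^2-2\langle f_\alpha,B_n^{-1}y\rangle+2\sigma^2\operatorname{tr}\phi_\alpha(B_n^*B_n).\end{aligned}$$
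Thus $G$ is Sixou's GSURE and $U$ is the usual one. For the cut-off, $R=U$ is the criterion of [5], whereas $G$ does not depend on the data. We use $G$ only with continuous filters.

In the singular bases, $y_k=s_kf_k+\sigma\xi_k$, where the $f_k$ are the coefficients of $P_nf$. Put $v_k=y_k/\sigma$ and $q_k=q(\rho_k/\alpha)$. Each criterion has the form
$$S(\alpha)=\sigma^2\sum_k\rho_k^{-1}\chi(q_k,v_k),\tag{7}$$
where
$$\chi_R=q^2(2-v^2),\qquad \chi_G=q^4+q^2(1-q)^2(v^2-1),\qquad \chi_U=q^2v^2+2q(1-v^2).$$
Always $|\chi|\le2q(1+v^2)$. For $R$ and $G$ we even have $|\chi|\le2q^2(1+v^2)$. We write $S_K$ for the part of (7) with $k\le K$.

Fix $\bar\alpha>0$. Unless stated otherwise, $\hat\alpha$ is any measurable minimizer of $S$ on $[0,\bar\alpha]$, and $\hat f=f_{\hat\alpha}$. The regime of fine discretization is
$$n\to\infty,\qquad\sigma\to0,\qquad\sigma n^{\beta+1}\to\infty.\tag{8}$$

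## 4. Estimates of $R$ and of GSURE

Let $n'=\dim\mathcal X_n$. We realize the noise for all $n$ on one probability space by setting $\xi_{n'+1-j}=\zeta_j$, where $\zeta_1,\zeta_2,\dots$ are independent standard normal variables. Limits of random variables are taken in probability.

### 4.1. Near the smallest singular values

**Lemma 4.1.** *Let $B_n$ be invertible. Fix $i\ge0$ and put $K=n'-i$ and $\omega=\rho_K$. Suppose that $\omega/\sigma^2\to0$, and that $u^{(n)}=(\omega/\rho_{K+1-j})_{1\le j\le K}$, extended by zeros, converges in $\ell^1$ to $u$. Put*
$$Z_u(t)=\sum_{j:\,u_j>0}u_j\,\chi\big(q(1/(tu_j)),\zeta_{i+j}\big).$$

*(a) For $t\ge0$ different from all $1/u_j$, we have $\omega\sigma^{-2}S_K(t\omega)\to Z_u(t)$. If the positive $u_j$ are distinct, the minima over $[0,t]$ converge as well.*

*(b) For any random parameter $\alpha$ and any $\epsilon,\delta>0$,*
$$\mathbb P\big(S_K(\alpha)\le-\epsilon\sigma^2/\omega,\ \|f_\alpha\|\le\delta\big)\to0 .$$

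*Proof.* By the Cauchy–Schwarz inequality,
$$\sum_ju_j^{(n)}\,|v_{K+1-j}^2-\zeta_{i+j}^2|\le\frac\omega{\sigma^2}\|f\|^2+\frac{2\sqrt\omega}\sigma\|f\|\Big(\sum_ju_j^{(n)}\zeta_{i+j}^2\Big)^{1/2}\to0 .$$
Also $\mathbb E\sum_j|u_j^{(n)}-u_j|(1+\zeta_{i+j}^2)\to0$. Since $\chi$ is affine in $v^2$ with bounded coefficients, uniformly in $\alpha$,
$$\omega\sigma^{-2}S_K(\alpha)=\sum_{j\le K}u_j\,\chi(q_{K+1-j},\zeta_{i+j})+o_P(1).\tag{9}$$
The tails of this series are uniformly small. At $\alpha=t\omega$ we have $q_{K+1-j}=q(1/(tu_j^{(n)}))$. For a continuous filter, each term converges uniformly for bounded $t$. For the cut-off, each term has a single jump, whose position converges. This proves (a).

On the event in (b), outside a set of vanishing probability, (9) gives
$$\sum_ju_j\,q_{K+1-j}(1+\zeta_{i+j}^2)\ge\epsilon/3.$$
Choose $j_0$ with $u_{j_0}>0$ such that $\sum_{j>j_0}u_j(1+\zeta_{i+j}^2)\le\epsilon/6$ with probability as close to one as we wish. Since $q_{K+1-j}$ is nondecreasing in $j$, the index $k=K+1-j_0$ then satisfies
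$$q_k\ge\frac{\epsilon}{6\sum_ju_j(1+\zeta_{i+j}^2)}.$$
Finally, $\|f_\alpha\|\ge q_k|y_k|/s_k$, and $|y_k|/s_k\ge\sigma|\zeta_{i+j_0}|/s_k-\|f\|\to\infty$. ∎

### 4.2. Away from the smallest singular values

For the spline scheme, let $f_\alpha^o$ be the part of $f_\alpha$ with indices $k>\nu$.

**Lemma 4.2.** *Take the spline scheme, with $n\to\infty$ and $\sigma\to0$. Let $S$ be $R$ or $G$. Alternatively, let $S=U$ with the Tikhonov filter, $\beta$ not odd and $\sigma^2n^{\beta+1/2}\to0$. Let $0\le\alpha_n\to0$, with $\alpha_n/\rho_\nu\to\infty$ if $\beta$ is odd.*

*Suppose that on an event $\Omega$, outside sets of vanishing probability, $\hat\alpha$ minimizes $S$ on $[\alpha_n,\bar\alpha]$ and*
$$S(\alpha)-S_\nu(\alpha)\ge\gamma\|f^o_\alpha\|^2-o_P(1)\tag{10}$$
*uniformly on this interval, where $\gamma>0$ is random and does not depend on $n$. Then $\hat f\to f$ on $\Omega$.*

*Proof.* Unless indicated otherwise, sums run over $k\le\nu$. Put
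$$V=\sum\frac{q_k^2}{\rho_k},\qquad V_4=\sum\frac{q_k^4}{\rho_k},\qquad W=\sum\frac{q_k^2\xi_k^2}{\rho_k},\qquad Z=\sum\frac{\chi(q_k,\xi_k)}{\rho_k}.$$

*Step 1: deterministic bounds.* Let $d_k=\min(k,\nu+1-k)$ if $\beta$ is odd, and $d_k=k$ otherwise. Proposition 2.3 and $\beta>1/2$ give
$$\rho_i\asymp\rho_k\quad\text{for }\max(1,k-\lceil d_k/2\rceil)\le i\le k,\qquad\qquad\sum_{i=k}^\nu\rho_i\le Cd_k\rho_k.\tag{11}$$
For $\rho_\nu<\alpha\le\bar\alpha$, let $k$ be the first index with $\rho_k<\alpha$. Then $\rho_k\asymp\alpha$, and the indices just before $k$ give
$$1+V\ge1+V_4\ge cd_k/\alpha.\tag{12}$$
The indices $i\ge k$ contribute at most $C\alpha^{-2}\sum_{i\ge k}\rho_i\le Cd_k/\alpha$ to $V$. For the other indices, $q_i\ge q(1)>0$. Hence $V\le C(1+V_4)$, and this is also clear for $\alpha\le\rho_\nu$.

*Step 2: the noise.* We claim that for each $\epsilon>0$ and $r=2,3,4$, uniformly on $[\alpha_n,\bar\alpha]$,
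$$\Big|\sum q_k^r(\xi_k^2-1)/\rho_k\Big|\le\epsilon V+O_P(1).\tag{13}$$
If $\beta$ is not odd, put $j_n=0$. If it is odd, choose $j_n\to\infty$ with $j_n\le\nu/2$ and $j_n^3\rho_\nu/\alpha_n\to0$. The last $j_n$ terms then contribute at most $O_P(j_n^3\rho_\nu)/\alpha^2$, which is $o_P(1)(1+V)$ by (12).

For the remaining terms, put $\Xi_K=\sum_{k\le K}(\xi_k^2-1)/\rho_k$ and $\Lambda_K=\sum_{k\le K}1/\rho_k$. By (11), $\rho_k\Lambda_k\ge cd_k$. For fixed $K_0$, the Hájek–Rényi inequality gives
$$\mathbb P\Big(\max_{K_0\le K\le\nu-j_n}\frac{|\Xi_K|}{\Lambda_K}>\epsilon\Big)\le\frac2{\epsilon^2}\Big(\frac1{\rho_{K_0}\Lambda_{K_0}}+\sum_{K_0<k\le\nu-j_n}\frac1{(\rho_k\Lambda_k)^2}\Big)\le\frac C{\epsilon^2K_0}+o(1).$$
So $|\Xi_K|\le\epsilon\Lambda_K+O_P(1)$ uniformly for $K\le\nu-j_n$. Summation by parts against the nonincreasing weights $q_k^r$ proves (13).

From (13) we get $V/2-O_P(1)\le W\le2V+O_P(1)$. For $R$ and $G$, (13) and Step 1 give $Z\ge cW-O_P(1)$.

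For $U$ we have $Z=W-2\sum(\xi_k^2-1)/(\rho_k+\alpha)$. By summation by parts and Kolmogorov's inequality, the last sum is $O_P(\sqrt n)/(\rho_\nu+\alpha)$, uniformly in $\alpha$. Proposition 2.3(b) and (12) give $1+V\ge c(\rho_\nu+\alpha)^{-1-1/(2\beta)}$. Young's inequality then yields $Z\ge W/2-O_P(n^{\beta+1/2})$. In all cases,
$$\sigma^2Z\ge c\,\sigma^2W-o_P(1).\tag{14}$$

*Step 3: the signal.* We have
$$\lim_{K\to\infty}\ \limsup_n\sum_{K<k\le n}f_k^2=0.\tag{15}$$
Indeed, for $f=A^*g$ we have $P_nf=B_n^*P_ng+o(1)$, so the tail has norm at most $s_{K+1}\|g\|+o(1)$. Such $f$ are dense because $A$ is injective.

Let $a(q)$ be the coefficient of $v^2$ in $\chi$. In all three cases,
$$|a(q)|\le2q,\qquad q^2(1-q)^2\le a(q)-a(1)\le2(1-q).$$
With $D(\alpha)=\sum(a(q_k)-a(1))f_k^2$, we have
$$S_\nu(\alpha)-a(1)\sum f_k^2=D(\alpha)+2\sigma\sum a(q_k)f_k\xi_k/s_k+\sigma^2Z.\tag{16}$$
In the middle term, the indices $k\le K$ contribute $O_P(\sigma)$ for fixed $K$. The others contribute at most $4\sigma\sqrt W\,(\sum_{k>K}f_k^2)^{1/2}$. By (15), the term is $o_P(1)(1+\sigma^2W)$, uniformly in $\alpha$.

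For fixed $\alpha>0$, we have $V\le C\alpha^{-2}\sum\rho_k=O(1)$, and $\sigma^2W$, $\sigma^2Z$ and $S-S_\nu$ all tend to zero. By (15), $\lim_{\alpha\to0}\limsup_nD(\alpha)=0$. Compare $\hat\alpha$ with a small fixed $\alpha$ and use (10), (14) and (16). On $\Omega$ we obtain
$$D(\hat\alpha)+\sigma^2W(\hat\alpha)+\|f^o_{\hat\alpha}\|^2\to0 .$$
This implies $\sum(1-q_k)^2f_k^2\to0$ at $\hat\alpha$. For $R$ and $U$ this sum is at most $D$. For $G$, use (15) and the bound $q_k\ge q(\rho_K/\bar\alpha)\ge c_K>0$ for $k\le K$. Since $P_nf\to f$, every part of the error tends to zero. ∎

## 5. Probability of convergence

### 5.1. A lower bound for all local schemes

**Theorem 5.1.** *Let $\beta>1$ be not odd. Take any local scheme with invertible $B_n$, and assume (8). There is $p_0>0$, depending only on $\beta$, $m$ and $L$, such that for each of $R$, $G$ and $U$, every $f\in L^2(0,1)$ and every $\delta>0$,*
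$$\liminf_n\,\mathbb P(\|\hat f-f\|>\delta)\ge p_0 .$$
*For $G$ with the Tikhonov filter one can take $p_0=1/2$, whatever the scheme.*

*Proof.* By Proposition 2.2, every subsequence has a further subsequence along which Lemma 4.1 applies with $i=0$. The limit $u$ is supported in $\{1,\dots,d\}$, and $u_1=1$. For $t$ as in Lemma 4.1(a), we have $S(\hat\alpha)\le S(t\omega)$. So $\|\hat f\|\to\infty$ on $\{Z_u(t)<0\}$, and hence on any countable union of such events.

For $R$ and $U$, $Z_u(0)<0$ if $\zeta_j^2>2$ for all $j\le d$. For $G$, take $t$ so large that $q(1/(tu_j))\le1/4$ whenever $u_j>0$. Then $Z_u(t)<0$ if $\zeta_j^2<1/2$ for all $j\le d$. Thus $p_0=0.15^d$ works.

For $G$ with the Tikhonov filter,
$$t^2Z_u(t)\to\sum_{u_j>0}(\zeta_j^2-1)/u_j\qquad(t\to\infty).$$
By Székely and Bakirov [14], a positive semidefinite quadratic form in centered Gaussian variables is at most its mean with probability at least $1/2$. The limit has no atom, so it is negative with probability at least $1/2$. ∎

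### 5.2. Exact probabilities for splines

We say that a rule *converges with probability $p$* if $\mathbb P(\|\hat f-f\|\le\delta)\to p$ for every $0<\delta<\infty$. In the limit, the error is then zero with probability $p$ and infinite with probability $1-p$.

With $\lambda_j=(2j-1)^2$, define
$$Z_*(t)=\sum_{j\ge1}\lambda_j^{-1}\chi\big(q(\lambda_j/t),\zeta_{\kappa+j}\big),\qquad\theta=\mathbb P\big(Z_*(t)>0\text{ for all }t\ge0\big).$$
The number $\theta$ depends only on the criterion and the filter.

**Theorem 5.2.** *Take the spline scheme of any degree, $\beta>1/2$ and any $f\in L^2(0,1)$. Assume (8).*

*(a) If $\beta$ is not odd, $R$ and $G$ converge with the respective probabilities*
$$\mathbb P(\zeta_1^2<2)^\kappa\qquad\text{and}\qquad\mathbb P(\zeta_1^2>1)^\kappa .$$

*(b) If $\beta$ is odd, these probabilities are multiplied by $\theta_R$ and $\theta_G$. We have $0<\theta_R<0.89$ for every filter, and $\theta_G=1$ for the Tikhonov filter.*

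*(c) Suppose that $\beta$ is not odd, the filter is Tikhonov's, and $\sigma^2n^{\beta+1/2}\to0$; for instance $\sigma=n^{-\beta}$. Then $U$ converges with probability*
$$\mathbb P\big(\zeta_1^2+\dots+\zeta_j^2<j\ \text{ for }1\le j\le\kappa\big).$$

*Proof.* By (8) and Proposition 2.3, $v_{n+1-j}-\zeta_j\to0$ deterministically for $j\le\kappa$.

*Divergence for $R$ and $G$.* Call $j\le\kappa$ *good* if $\zeta_j^2<2$ in the case of $R$, and if $\zeta_j^2>1$ in the case of $G$. For a good $j$ and large $n$, we have $\chi(q,v_{n+1-j})\ge\gamma q^2v_{n+1-j}^2$ for all $q\in[0,1]$, with a random $\gamma>0$.

Suppose that $1,\dots,i$ are good, and put $K=n-i$ and $\omega=\rho_K$. Then $S\ge S_K$. At $\alpha=t\omega$ with $t>0$, the difference is zero if $i=0$. Otherwise it is $O_P(\sigma^2\rho_{K+1}/\omega^2)=o_P(\sigma^2/\omega)$. Whenever Lemma 4.1 applies, we therefore get
$$S_K(\hat\alpha)\le S(t\omega)=\sigma^2\omega^{-1}\big(Z_u(t)+o_P(1)\big).$$
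Hence $\|\hat f\|\to\infty$ if $Z_u$ is negative on some interval.

For $i<\kappa$ the lemma applies with $u=(1,0,0,\dots)$. If $i+1$ is not good, then almost surely $Z_u(t)=\chi(q(1/t),\zeta_{i+1})$ is negative for small $t$ in the case of $R$, and for large $t$ in the case of $G$. So the error diverges unless all $j\le\kappa$ are good.

For $i=\kappa$ and odd $\beta$, we have $\omega\asymp n^{-2\beta-2}$ and $u_j^{(n)}\le Cj^{-2}$. By Proposition 2.3(c), the lemma applies with $u_j=1/\lambda_j$. The function $Z_*$ is continuous, or constant on consecutive intervals for the cut-off. So the error also diverges if $Z_*$ takes a negative value.

*Convergence for $R$ and $G$.* If all $j\le\kappa$ are good, (10) holds. For $\beta$ not odd, Lemma 4.2 with $\alpha_n=0$ completes the proof of (a).

Let $\beta$ be odd, and suppose in addition that $Z_*>0$ everywhere. By Lemma 4.1(a), the minimum of $S$ on $[0,t\rho_\nu]$ tends to $+\infty$ for each $t$, whereas $S(\bar\alpha)=O_P(1)$. So $\hat\alpha/\rho_\nu\to\infty$ on this event. Lemma 4.2 applies if $\alpha_n/\rho_\nu\to\infty$ slowly enough.

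The remaining case, $\min_{[0,t]}Z_*=0$ for some integer $t\geq1$, has probability zero. To see this, choose $j$ with $\lambda_j\ge t$ and condition on all variables except $\zeta_{\kappa+j}$. For $R$, every value of $Z_*$ on $[0,t]$ strictly decreases with $\zeta_{\kappa+j}^2$. For $G$, every value on $(0,t]$ strictly increases with it, and $Z_*(0)$ is a positive constant. So at most one value of $\zeta_{\kappa+j}^2$ gives minimum zero. Independence now yields the product formula in (b).

*The constant $\theta_R$.* We have $Z_*(0)=\pi^2/4-\sum_j\zeta_{\kappa+j}^2/\lambda_j$. Hence $\theta_R\le\mathbb P(|\zeta_1|<\pi/2)<0.89$.

Each $Z_*(t)$ is a convex combination of the tails $\sum_{j\ge l}(2-\zeta_{\kappa+j}^2)/\lambda_j$. By the strong law of large numbers and summation by parts, these are almost surely asymptotic to $1/(4l)$. So for some $l_0$, all tails with $l\ge l_0$ are positive with positive probability. Intersecting with the independent event that $\zeta_{\kappa+j}^2<2$ for all $j<l_0$ gives $\theta_R>0$.

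*The constant $\theta_G$.* For the Tikhonov filter, put $x=\pi\sqrt t/2$ and recall that $\sum_jt/(\lambda_j+t)=\frac12x\tanh x$. Since $\chi_G(q,v)\ge q^2(2q-1)$, for $t>0$ we obtain
$$Z_*(t)\ge\sum_j\frac{\lambda_j(\lambda_j-t)}{(\lambda_j+t)^3}=\frac1t(t\partial_t)^2\sum_j\frac t{\lambda_j+t}=\frac{x\,(\sinh x\cosh x+3x-2x^2\tanh x)}{8t\cosh^2x}.$$
The bracket is at least $x(4-2x+\frac23x^2)>0$. Hence $\theta_G=1$.

*Proof of (c).* Put $w_j=\sum_{l\le j}(1-\zeta_l^2)$. We have
$$S-S_\nu=\|f_\alpha^o\|^2+2\sigma^2\sum_{j\le\kappa}\frac{1-v_{n+1-j}^2}{\rho_{n+1-j}+\alpha},$$
and the weights $1/(\rho_{n+1-j}+\alpha)$ decrease with $j$. If $w_1,\dots,w_\kappa>0$, summation by parts gives (10), and Lemma 4.2 applies with $\alpha_n=0$.

Otherwise, almost surely there is a first $j\le\kappa$ with $w_j<0$, and the earlier sums are positive. Put $K=n+1-j$ and $\omega=\rho_K$. The terms with $k<K$ sum to $o_P(\sigma^2/\omega)$, uniformly in $\alpha$. Therefore
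$$\frac\omega{\sigma^2}U(t\omega)\to\frac{\zeta_j^2}{(1+t)^2}+\frac{2(1-\zeta_j^2)}{1+t}+\frac{2w_{j-1}}t,$$
which is negative for large $t$. On the other hand, summation by parts gives $\omega\sigma^{-2}U(\alpha)\ge2w_jq_K-o_P(1)$, uniformly in $\alpha$. So $q_K$ stays away from zero at $\hat\alpha$, and $\|\hat f\|\ge q_K\sigma|v_K|/s_K\to\infty$. ∎

### 5.3. Restricting the search interval

**Theorem 5.3.** *Take the spline scheme, $\beta>1/2$ and any $f\in L^2(0,1)$. Let $n\to\infty$ and $\sigma\to0$, and minimize over $[\alpha_n,\bar\alpha]$, where $\alpha_n\to0$.*

*(a) If $\alpha_nn^{2\beta+2}\to\infty$, then $\hat f\to f$ in probability for both $R$ and $G$.*

*(b) If $\beta$ is odd, $\alpha_nn^{2\beta+2}$ is bounded and (8) holds, then for $R$ there is $p_0>0$ with $\liminf_n\mathbb P(\|\hat f-f\|>\delta)\ge p_0$ for all $\delta>0$.*

*Proof.* (a) On the search interval, both $|S-S_\nu|$ and $\|f^o_\alpha\|^2$ are at most $C\alpha_n^{-2}\sum_{k>\nu}\rho_k(\sigma^2+y_k^2)$. This tends to zero by Proposition 2.3(a), so Lemma 4.2 applies on the whole probability space.

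(b) Fix $t>0$, different from all $\lambda_j$, with $t\rho_\nu\ge\alpha_n$. As in the preceding proof,
$$-\|\hat f\|^2\le R(\hat\alpha)\le R(t\rho_\nu)=\sigma^2\rho_\nu^{-1}\big(Z_*(t)+o_P(1)\big).$$
Take $p_0=\mathbb P(Z_*(t)<0)$. This is positive because some $\zeta_{\kappa+j}^2$ enters $Z_*(t)$ with a negative coefficient. ∎

## 6. Discussion

For the Tikhonov filter, Theorem 5.2 gives the following probabilities of convergence. The last column needs the additional condition of part (c), and dashes mark cases that the theorem does not cover.

| Order of integration | $R$ | $G$ | $U$ |
|---|---|---|---|
| $1/2<\beta<1$ | 1 | 1 | 1 |
| $\beta=1$ | $\theta_R$ | 1 | – |
| $1<\beta<3$ | 0.843 | 0.317 | 0.683 |
| $\beta=3$ | $0.843\,\theta_R$ | 0.317 | – |
| $3<\beta<5$ | 0.710 | 0.101 | 0.549 |

These numbers depend neither on $f$ nor on the spline degree, and (8) allows arbitrarily fine meshes. So for $R$ and $G$, no source condition and no refinement removes the failure. Whenever the probability is below one, the mean squared error tends to infinity. The cause is the parameter choice: on the same spaces, the a priori choice $\alpha=\sqrt\sigma$ converges, by (15) and the variance bound $C\sigma^2/\alpha^2$.

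Two examples with piecewise constants show the two mechanisms.

- For $\beta=2$, $b(z)=(1+4z+z^2)/(6(1-z)^2)$. There is one spurious singular value, of order $n^{-2}(2-\sqrt3)^n$, and a single noise coordinate decides the outcome.
- For $\beta=1$, which is numerical differentiation, $b(z)=(1+z)/(2(1-z))$ and the condition number is only of order $n^2$. Even so, spectral cut-off with the classical unbiased risk criterion diverges with probability above $0.11$. In the exact singular basis of $A$, the same rule satisfies an asymptotically exact oracle inequality [5].

The failure requires a search that reaches the small values of $\rho_k$. For $\beta=1$ these are of order $n^{-4}$, while for $\beta>1$ not odd they are exponentially small. Theorem 5.3 gives a lower limit that is valid in both situations. Theorem 5.1 does not cover odd $\beta$, singular $B_n$ or nonlocal bases, and we make no claim about rates of convergence.

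## 7. Conclusion

Mild ill-posedness and negligible discretization errors do not ensure the convergence of GSURE. For fractional integration with the spline scheme, a fine mesh and an unrestricted search, the conclusion of [8] for Tikhonov regularization holds exactly for $\beta\le1$ with Sixou's GSURE, and exactly for $\beta<1$ with $R$. Beyond these limits, the probability of convergence decreases geometrically in the winding number $\kappa$. Restricting the search to $\alpha\ge\alpha_n$, with $\alpha_n\to0$ and $\alpha_nn^{2\beta+2}\to\infty$, restores the convergence of both rules for all $\beta>1/2$.
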